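\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand\R{\mathbb{R}}
\newcommand\sA{\mathscr{A}}
\DeclareMathOperator\Sym{Sym}
\DeclareMathOperator\relint{relint}
\DeclareMathOperator\sxdeg{sxdeg}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Rems}[equation]{Remarks}

\begin{document}
\title{On Netzer's theorem for non-closed semidefinite representable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A set is \textit{semidefinite representable} if it is a projection of the solution set of a linear matrix inequality. Netzer proved that for two such sets $T\subseteq S$, the union of the relative interiors of the faces of $S$ that meet $T$ is again semidefinite representable. We give a short proof that uses only the definitions. The union consists of the open segments from $T$ to $S$, so it is represented by the two given inequalities with their constant terms rescaled. The construction does not enlarge the given matrices, which answers a question of Scheiderer.
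\end{abstract}

\maketitle

\section{Introduction}

Write $\Sym_k(\R)$ for the real symmetric matrices of size $k$. A \textit{linear matrix polynomial} is an expression
$$\sA(x)=A_0+A(x),$$
with a constant term $A_0\in\Sym_k(\R)$ and a linear map $A\colon\R^n\to\Sym_k(\R)$. The condition $\sA(x)\succeq 0$, that $\sA(x)$ be positive semidefinite, is a \textit{linear matrix inequality}, and its solutions form a \textit{spectrahedron}. Allowing auxiliary variables, one obtains the \textit{semidefinite representable} sets, or spectrahedral shadows,
$$\{x\in\R^n\mid \exists y\in\R^m\ \ A_0+A(x,y)\succeq 0\}.$$
Finitely many inequalities may be used here in place of one, since they can be arranged as diagonal blocks of a single matrix.

These sets are the feasible regions of semidefinite programming. They are convex and semialgebraic, but need not be closed. Scheiderer \cite{SchShadows} showed that some convex semialgebraic sets have no such representation, so it matters which operations preserve the class. The following results form the background of this note.

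(i) The convex hull of finitely many semidefinite representable sets is semidefinite representable. Helton and Nie \cite[Theorem 2.2]{HN} proved this for bounded sets, and Netzer and Sinn \cite{NS} in general. Both proofs homogenize the given inequalities. This is a standard device; see Balas \cite{Balas} for polyhedra and Ben-Tal and Nemirovski \cite{BN} for conic constraints.

(ii) For $T\subseteq S$, let $(T\looparrowleft S)$ be the union of the relative interiors of those faces of $S$ that meet $T$. Netzer \cite[Theorem 3.8]{Netzer} proved that this set is semidefinite representable whenever $S$ and $T$ are. Scheiderer \cite[Theorem 6.8]{SchCurves} used this to pass from closed to arbitrary convex semialgebraic sets in the plane.

(iii) Closed convex semialgebraic sets in the plane can be represented with blocks of size at most $2$, by Scheiderer \cite[Theorem 0.1]{SchSOC}. In the same paper he asks whether this remains true for $(T\looparrowleft S)$ when $T\subseteq S$ are two such sets, and notes that Netzer's argument seems to give only the bound $4$.

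The only earlier proof of (ii) that we know is the original one. It begins with the case of a spectrahedron $S$. There it translates inclusions of faces into inclusions of kernels, following Ramana and Goldman \cite{RG}, and expresses these by a matrix of twice the size, using Albert's pseudoinverse criterion \cite{Albert}. A second step lifts $T$ and $S$ to a spectrahedron and compares faces and relative interiors along the projection, with the help of a separation argument.

Our proof needs none of these steps. It applies the homogenization from (i) to the elementary identity
$$(T\looparrowleft S)=\bigcup_{0<t<1}\bigl(tT+(1-t)S\bigr).$$
The closest earlier argument is Netzer's own proof for the relative interior of a spectrahedron \cite[Proposition 3.2]{Netzer}. It amounts to the case where $T$ is a single relative interior point, and we take from it the encoding of $0<t<1$. In \cite[Remark 3.4]{Netzer} that approach is set aside, because a product of variables appears once the point is allowed to move. What we add is the observation that homogenizing the inequality for $T$ removes this product.

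Section \ref{convex} proves the identity. Section \ref{main} deduces Netzer's theorem in full generality and answers the question in (iii).

\section{Lemmas on convex sets}\label{convex}

Throughout this section, $S\subseteq\R^n$ is an arbitrary convex set.

\begin{Def}
The \textit{relative interior} $\relint(S)$ is the interior of $S$ taken inside its affine hull. A nonempty convex set $F\subseteq S$ is a \textit{face} of $S$ if $a,b\in S$, $0<t<1$ and $ta+(1-t)b\in F$ together imply $a,b\in F$. For $T\subseteq S$ put
$$(T\looparrowleft S):=\bigcup_{\substack{F\text{ face of }S\\ F\cap T\neq\emptyset}}\relint(F).$$
\end{Def}

The first lemma is classical \cite[Theorem 18.2]{Rock}, and the face constructed in its proof is also known; see D\'iaz Mill\'an and Roshchina \cite{DR}. We include the argument to keep the note self-contained.

\begin{Lemma}\label{face}
Each $x\in S$ lies in the relative interior of some face of $S$.
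\end{Lemma}

\begin{proof}
After a translation, $x=0$. The set $C:=\{rs\mid r\geq 0,\ s\in S\}$ is a convex cone, so $L:=C\cap(-C)$ is a linear subspace. Put $F:=S\cap L$. If $c=ta+(1-t)b\in F$ with $a,b\in S$ and $0<t<1$, then $-ta=(1-t)b+(-c)\in C$. Hence $a\in F$, and by symmetry $b\in F$. So $F$ is a face.

Let $v_1,\ldots,v_d$ be a basis of $L$. Since $\pm v_i\in C$ and $0\in S$, the points $\pm\varepsilon v_i$ all lie in $F$ for small $\varepsilon>0$. Being convex, $F$ thus contains a neighbourhood of $0$ in $L$, and so $0\in\relint(F)$.
\end{proof}

The second lemma rephrases the usual description of the face generated by a point; see \cite[Lemma 2.5]{Netzer}, or Weis \cite[Proposition 4.1]{Weis}, who attributes it to Alfsen.

\begin{Lemma}\label{segments}
For every subset $T\subseteq S$,
$$(T\looparrowleft S)=\{tz+(1-t)s\mid z\in T,\ s\in S,\ 0<t<1\}.$$
\end{Lemma}

\begin{proof}
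For ``$\subseteq$'', let $F$ be a face with $x\in\relint(F)$ and $z\in F\cap T$. The point $s:=(x-tz)/(1-t)$ lies in the affine hull of $F$ and tends to $x$ as $t\to 0$. So $s\in F\subseteq S$ for small $t>0$, and $x=tz+(1-t)s$.

For ``$\supseteq$'', the point $tz+(1-t)s$ belongs to $S$, hence to the relative interior of a face $F$, by Lemma \ref{face}. The definition of a face gives $z\in F$, so $F$ meets $T$.
\end{proof}

\section{Representations of non-closed sets}\label{main}

The expression $tz+(1-t)s$ is not linear in the unknowns $t,z,s$. We therefore use $u=tz$ as an unknown in place of $z$.

\begin{Thm}[Netzer]\label{thm}
If $T\subseteq S\subseteq\R^n$ are semidefinite representable, then so is $(T\looparrowleft S)$.
\end{Thm}

\begin{proof}
Write
$$S=\{x\mid\exists y\ \ A_0+A(x,y)\succeq 0\},\qquad T=\{x\mid\exists w\ \ B_0+B(x,w)\succeq 0\},$$
with linear maps $A$ and $B$. By Lemma \ref{segments}, a point $x$ lies in $(T\looparrowleft S)$ if and only if there are $t\in(0,1)$ and $u\in\R^n$ with
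$$x-u\in(1-t)S\qquad\text{and}\qquad u\in tT.$$
Multiply the inequalities for $S$ and $T$ by the positive numbers $1-t$ and $t$, respectively, and absorb these factors into $y$ and $w$. The two conditions then say that, for some $y$ and $w$,
\begin{equation}\label{lmi1}
(1-t)A_0+A(x-u,y)\succeq 0,\qquad tB_0+B(u,w)\succeq 0.
\end{equation}
Next consider
\begin{equation}\label{lmi2}
\begin{pmatrix}\lambda&1\\1&t\end{pmatrix}\succeq 0,\qquad
\begin{pmatrix}\lambda&1\\1&1-t\end{pmatrix}\succeq 0.
\end{equation}
These inequalities force $0<t<1$, and for any such $t$ they hold when $\lambda$ is large. So $x\in(T\looparrowleft S)$ if and only if \eqref{lmi1} and \eqref{lmi2} hold for some $u,y,w,t,\lambda$. All four matrices are affine linear in $(x,u,y,w,t,\lambda)$, and the proof is complete.
\end{proof}

\begin{Rems}
(i) If $z\in\relint(S)$, then $S$ is the only face containing $z$. The choice $T=\{z\}$ therefore gives a representation of $\relint(S)$.

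(ii) If the inequalities for $S$ and $T$ have sizes $k$ and $l$, the new representation has total size $k+l+4$. It uses $n+2$ auxiliary variables besides the given ones. As in \cite{Netzer}, rational coefficients stay rational.

(iii) To obtain \eqref{lmi1} we used only that the positive semidefinite matrices form a cone. The same formula thus applies when $S$ and $T$ are represented over any other convex cones.
\end{Rems}

The \textit{semidefinite extension degree} $\sxdeg(K)$, introduced by Averkov, is the least $d$ such that $K$ has a semidefinite representation with diagonal blocks of size at most $d$; see \cite[Section 1]{SchSOC}. The sets with $\sxdeg(K)\leq 2$ are the second-order cone representable ones. The second statement below answers Scheiderer's question.

\begin{Cor}
For semidefinite representable sets $T\subseteq S\subseteq\R^n$,
$$\sxdeg(T\looparrowleft S)\leq\max\{2,\ \sxdeg(S),\ \sxdeg(T)\}.$$
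In particular, $\sxdeg(T\looparrowleft S)\leq 2$ if $T\subseteq S\subseteq\R^2$ are closed, convex and semialgebraic.
\end{Cor}

\begin{proof}
The matrices in \eqref{lmi1} have the same block structure as the given ones, and those in \eqref{lmi2} have size $2$. The second statement follows because every closed convex semialgebraic set $K\subseteq\R^2$ has $\sxdeg(K)\leq 2$, by \cite[Theorem 0.1]{SchSOC}.
\end{proof}

The number $2$ cannot be left out of the maximum. Blocks of size $1$ represent only polyhedra, whereas $(\{0\}\looparrowleft[0,1])=[0,1)$ is not closed.

\begin{Ex}
A motivating problem in \cite{Netzer} is to remove half of the boundary circle from the closed unit disk $D\subseteq\R^2$. Take $T=\{x\in D\mid x_2\leq 0\}$, so that $(T\looparrowleft D)$ is $D$ without the open upper semicircle. Since
$$\|v\|\leq r\iff\begin{pmatrix}r-v_1&v_2\\v_2&r+v_1\end{pmatrix}\succeq 0,$$
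the proof of Theorem \ref{thm} yields
$$(T\looparrowleft D)=\{x\mid\exists t\in(0,1)\ \exists u\ \ \|x-u\|\leq 1-t,\ \ \|u\|\leq t,\ \ u_2\leq 0\}.$$
This can also be seen directly. The conditions imply $\|x\|\leq 1$. If $\|x\|<1$, they hold with $u=0$ and small $t$. If $\|x\|=1$, the two norm inequalities hold exactly for $u=tx$, and the last condition becomes $x_2\leq 0$.
\end{Ex}

\end{document}
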